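# Decentralized Gradient Methods with Logarithmic Disclosure of Gradient Magnitudes: Stepsize Design and a Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private stepsize conceals the magnitude of a gradient and leaves its direction unchanged. Wang and Nedić built private decentralized methods on this fact, and proved convergence under summability conditions on the differences between the agents' stepsizes. We ask how much information about magnitudes is needed at all. For normalized smooth convex objectives, we give a stepsize rule for a projected and averaged version of their first method. It reaches accuracy $\varepsilon$ in polynomially many iterations, and each agent's messages depend on its objective only through its field of gradient directions and $O(\log(1/\varepsilon))$ bits. This bound is independent of the network and the dimension, and its order is optimal in the worst case. The rule uses unrestricted local computation. We then let the stepsizes be arbitrary, positive and unknown. For $\mu$-strongly convex local objectives and exact network averaging, polynomially many iterations suffice, of which only $O(\log^2(1/(\mu\varepsilon)))$ need a common stepsize. When $\mu=\varepsilon$, $\Omega(\log(1/\varepsilon))$ such iterations are necessary.

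## I. Introduction

Many tasks in estimation, control and learning ask $m$ networked agents to solve

$$\min_{\theta\in\mathbb R^d}F(\theta)\triangleq\frac1m\sum_{i=1}^m f_i(\theta),\tag{1}$$

where only agent $i$ knows $f_i$. Decentralized gradient methods [2]–[4] solve (1) by local exchanges, but their messages carry information about the local gradients. Added noise [5] and encryption [6] limit this leakage at a cost in accuracy or computation.

Wang and Nedić [1] proposed that each agent instead multiply its gradient by a private stepsize $\lambda_i^k$. They note that this protects the value of a gradient rather than its direction. Their method PDG-DS is proved to converge when, among other conditions, $\sum_k|\lambda_i^k-\lambda_j^k|<\infty$. For their second method, they suggest departing from a common stepsize in finitely many iterations. Some agreement is unavoidable, since persistently unequal stepsizes change the weights in (1). Gradient tracking tolerates unequal stepsizes [4], but it feeds unscaled gradients to its tracker.

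This paper studies how far the mechanism of [1] can be taken. If directions are freely available, how little can be disclosed about magnitudes, and how rarely can stepsizes agree?

Directions suffice to minimize a single convex function [7], [8], but not a sum. Standard methods for the sum use $O(\varepsilon^{-1/2})$ true gradients per agent, or $O(\mu^{-1/2}\log(1/\varepsilon))$ under strong convexity, or $O(d\log(1/\varepsilon))$ with cutting planes [7].

The closest work concerns objectives of few variables. Tsitsiklis and Luo [9] minimize the sum of two univariate functions with $O(\log(1/\varepsilon))$ bits, refining arguments and slopes together. Hochbaum and Shanthikumar [10] solve separable problems on successively finer grids, whose size depends on the constraint matrix. When $f_i$ involves $d_i$ coordinates, Dong et al. [11] use $O(D\log(D/\varepsilon))$ subgradients, where $D=\sum_i d_i$, and Ghadiri et al. [12] communicate $O(\sum_i d_i^2\log(md/\varepsilon))$ words. The last two bounds are totals over the agents, and general objectives have $d_i=d$. In social choice, Amanatidis et al. [13] study the related idea of supplementing rankings with a few numerical queries.

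We prove three results for smooth convex objectives, normalized as in Sec. II.

1) With a suitable stepsize rule, projection and averaging, PDG-DS reaches accuracy $\varepsilon$ while each agent discloses $O(\log(1/\varepsilon))$ bits beyond its gradient directions (Theorems 1 and 2). Over the whole run, this is the order of information in one number of precision $\varepsilon$. Local computation is unrestricted.

2) Under $\mu$-strong convexity and exact averaging, the stepsizes can be arbitrary, positive and unknown in all but $O(\log^2(1/(\mu\varepsilon)))$ of polynomially many iterations (Theorem 3). Neither count depends on $m$ or $d$, and the algorithm uses only gradient evaluations.

3) Both models have an $\Omega(\log(1/\varepsilon))$ lower bound, already for two agents with $\mu=\varepsilon$ (Theorem 4).

Sec. II defines the two models. Secs. III and IV give the algorithms, Sec. V gives the lower bound, and Sec. VI concludes.

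**Notations:** $\mathcal X$ is the closed Euclidean unit ball and $\Pi$ is the projection onto it. The convex conjugate of $\phi$ is $\phi^*$. The *direction field* of $f$ is $\nu(x)=\nabla f(x)/\|\nabla f(x)\|$, with $\nu(x)=0$ where the gradient vanishes. A point $\theta$ is *$\varepsilon$-optimal* if $F(\theta)\le\min F+\varepsilon$. Throughout, $0<\varepsilon\le1/2$, and constants in $O(\cdot)$ are absolute.

## II. Problem Formulation

**Assumption 1.** The weight matrix $W=\{w_{ij}\}$ of the network is nonnegative and doubly stochastic, and $\eta=\|W-\mathbf 1\mathbf 1^T/m\|<1$.

**Assumption 2.** Each $f_i$ is convex on $\mathbb R^d$, its gradient is $1$-Lipschitz, and $\|\nabla f_i(0)\|\le1$. The function $F$ has a minimizer $\theta^*\in\mathcal X$.

These are the assumptions of [1] with a known scale. If the gradients are $L$-Lipschitz, $\|\theta^*\|\le R$ and $\|\nabla f_i(0)\|\le LR$, replace $f_i(x)$ by $f_i(Rx)/(LR^2)$.

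In the first model, agents choose their stepsizes to limit what they disclose.

**Definition 1.** An agent *discloses at most $K$ bits* if its messages and output can be computed from its direction field, the messages it receives, parameters chosen without reference to its objective, and the answers to at most $K$ adaptively chosen yes/no questions about that objective.

Replacing the objective by another with the same direction field and the same answers then changes no message in the network. This applies to an eavesdropper on every link and to a coalition of all other agents. The direction field itself is not protected.

In the second model, the stepsizes are outside the algorithm's control.

**Definition 2.** In an *iteration*, each agent selects a point $y_i\in\mathbb R^d$ and obtains only $\lambda_i\nabla f_i(y_i)$. The iteration is *coordinated* if the algorithm requests $\lambda_1=\dots=\lambda_m=1$. Otherwise the $\lambda_i$ are unknown positive numbers, which an adversary may choose. Between iterations the agents may compute and communicate freely.

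## III. A Decentralized Gradient Algorithm That Discloses Logarithmically Many Bits

We use the PDG-DS recursion of [1] with a projection:

$$x_i^{k+1}=\Pi\Big(\sum_j\big(w_{ij}x_j^k-b_{ij}^k\lambda_j^k\nabla f_j(x_j^k)\big)\Big),\qquad x_i^0=0.\tag{2}$$

The $j$th summand is the single message from $j$ to $i$. The matrices $\{b_{ij}^k\}$ are any column-stochastic matrices supported on the network and chosen without reference to the objectives.

The first lemma describes what a direction field leaves undetermined. It rests on Debreu's theorem on least concave utilities [14] and is proved in Appendix A.

**Lemma 1.** *Let $f$ be a local objective as in Assumption 2. There are convex functions $h_1,h_2$ on $\mathbb R^d$, depending only on the direction field of $f$, and convex nondecreasing $1$-Lipschitz functions $\phi_1,\phi_2$ on $[0,1]$, vanishing at $0$, with the following properties.*

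*(a) On $\mathcal X$, we have $0\le h_l\le1$, and $f-12(\phi_1\circ h_1+\phi_2\circ h_2)$ is constant.*

*(b) For $x\in\mathcal X$, the least-norm subgradient $\xi_l(x)$ of $h_l$ has norm at most $1$ and is a nonnegative multiple of $\nabla f(x)$.*

*(c) Let $s_l$ be the left derivative of $\phi_l$, with $s_l(0)=0$. Given the direction field, whether $s_l(a)\ge b$ is decided by one question of the form "is $\|\nabla f(y)\|\ge c$?"*

We call each pair $(h_l,\phi_l)$ a *component*, and omit its index when no confusion can arise. We extend $\phi$ continuously to $\mathbb R$ by setting $\phi'(a)=a$ outside $[0,1]$. The extension is convex and has a finite conjugate.

Agents will round both the argument and the value of $s$. For a dyadic rational $z\ne0$, let $\operatorname{st}(z)$ be the power of two of which $z$ is an odd multiple. For $c\in[0,1]$ and $\sigma\in(0,1]$, define the finite grid

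$$\mathcal S(c,\sigma)=\{0\}\cup\big\{z\in(0,1]\text{ dyadic}:\ 256\operatorname{st}(z)>\max(\sigma,|z-c|)\big\}.$$

It is fine near $c$ and becomes coarser with distance.

---

**Algorithm 1: PDG-DS with rounded slopes**

Public parameters: $W$, $\delta=\varepsilon/2000$, $\lambda=(1-\eta)\delta/(2m)$, $N=\lceil2/(\lambda\delta)\rceil$ and $T=\lceil10\ln(120/\varepsilon)\rceil$.

Private variables of agent $i$: an output $\theta_i=0$ and, for each of its components, $u=h(0)$, $p=0$ and $\sigma=\tau=1$.

Each of $T$ epochs has two parts.

a) Run $N$ iterations of (2). At iteration $k$, agent $i$ does the following for each component.
   - It sets $v^k=h(x_i^k)$ and rounds it down to $\tilde v^k\in\mathcal S(u,\sigma)$.
   - It rounds $s(\tilde v^k)$ down to $q^k\in\mathcal S(p,\tau)$.

   Let $r_i^k$ be the sum of $q^k\xi(x_i^k)$ over the two components. The agent chooses $\lambda_i^k\ge0$ with $\lambda_i^k\nabla f_i(x_i^k)=\lambda r_i^k$, as Lemma 1(b) allows.

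b) Let $\hat v,\hat q,\hat x_i$ be the averages of $v^k,q^k,x_i^k$ over the epoch. Set $\theta_i\leftarrow(\theta_i+\hat x_i)/2$ and

$$(u,\sigma,p,\tau)\leftarrow\Big(\frac{u+\hat v}2,\ \frac{\max(\sigma,|\hat v-u|)}8,\ \frac{p+\hat q}2,\ \frac{\max(\tau,|\hat q-p|)}8\Big).$$

---

A grid coarsens when its center moves far, so that it never has to be rebuilt. The analysis shows that this loss of resolution is affordable.

### A. Convergence Analysis

We need one lemma on the grids and one on a single component.

**Lemma 2.** *(a) Rounding $w\in[0,1]$ down to $\mathcal S(c,\sigma)$ changes it by at most $\max(\sigma,|w-c|)/100$.*

*(b) If $\sigma^+\ge\max(\sigma/8,|c^+-c|/4)$, then $\mathcal S(c^+,\sigma^+)\setminus\mathcal S(c,\sigma)$ has at most $3000$ points.*

*Proof.* (a) Put $\rho=\max(\sigma,|w-c|)$. Take a power of two in $(\rho/200,\rho/100]$, and let $z$ be its largest multiple not exceeding $w$. Either $z=0$, or $256\operatorname{st}(z)>1.01\rho\ge\max(\sigma,|z-c|)$. So $z$ is in the grid.

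(b) A new point $z$ satisfies

$$\sigma^+<256\operatorname{st}(z)\le\sigma\qquad\text{or}\qquad|z-c^+|<256\operatorname{st}(z)\le|z-c|.$$

The first case allows at most three values of $\operatorname{st}(z)$, with at most $256$ points each. In the second case, one of $z\pm256\operatorname{st}(z)$ lies between $c$ and $c^+$. That number has the same value of $\operatorname{st}$ as $z$, which exceeds $\sigma^+/256$. There are at most $1025$ such numbers between $c$ and $c^+$, and each comes from at most two points $z$. ∎

Define the potential

$$\ell(u,\sigma,p,\tau)=\tfrac12\big[\phi(u+\sigma)+\phi(u-\sigma)+\phi^*(p+\tau)+\phi^*(p-\tau)\big].$$

It is jointly convex, and nondecreasing in $\sigma,\tau\ge0$.

**Lemma 3.** *Let $\sigma,\tau>0$, $\rho=\max(\sigma,|v-u|)$ and $\pi=\max(\tau,|q-p|)$. Suppose that $\tilde q\in\partial\phi(\tilde v)$, $|v-\tilde v|\le\rho/99$ and $|q-\tilde q|\le\pi/99$. Then*

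$$\ell\Big(\frac{u+v}2,\frac\rho8,\frac{p+q}2,\frac\pi8\Big)\le0.9\,\ell(u,\sigma,p,\tau)+0.8\,vq-0.3\,(uq+vp)-0.1\,up.\tag{3}$$

*Proof.* The functions

$$A(a)=\phi(a)-\phi(\tilde v)-\tilde q(a-\tilde v),\qquad B(b)=\phi^*(b)-\phi^*(\tilde q)-\tilde v(b-\tilde q)$$

are convex and nonnegative, and they vanish at $\tilde v$ and $\tilde q$ respectively. Moreover,

$$0\le\phi(a)+\phi^*(b)-ab=A(a)+B(b)-(a-\tilde v)(b-\tilde q).\tag{4}$$

Let $U=u\pm\sigma$ and $P=p\pm\tau$ have independent uniform signs. Write $\ell=\ell(u,\sigma,p,\tau)$, $S=\mathbb E[A(U)+B(P)]$ and $Y=\ell-up\ge0$. A superscript $+$ will denote the same quantity at the four new arguments in (3).

*Step I: A bound on the product of the scales.* Put

$$\tilde\rho=\mathbb E|U-\tilde v|=\max(\sigma,|u-\tilde v|),\qquad\tilde\pi=\mathbb E|P-\tilde q|=\max(\tau,|p-\tilde q|).$$

Then $\rho\le\frac{99}{98}\tilde\rho$ and $|v-\tilde v|\le\tilde\rho/98$, and likewise for $\pi$ and $q$. By (4), $(U-\tilde v)(P-\tilde q)$ is a difference of two nonnegative variables with means $S$ and $Y$. Hence $\tilde\rho\tilde\pi\le S+Y$.

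*Step II: Contraction of $S$.* Each value $a$ of $U^+$ satisfies $a-\tilde v=\frac12(u-\tilde v)+e$, where $|e|\le\frac12|v-\tilde v|+\rho/8\le\tilde\rho/4$. Thus

$$a-\tilde v=\sum_\pm c_\pm(u\pm\sigma-\tilde v),\qquad c_\pm=\frac14+\frac e{2\tilde\rho}\operatorname{sign}(u\pm\sigma-\tilde v)\in\Big[\frac18,\frac38\Big].$$

Convexity gives $A(a)\le\frac34\mathbb EA(U)$. The same argument applies to $B$, so $S^+\le\frac34S$.

*Step III: Rounding errors.* Put $X=\ell-uq-vp+vq$. By (4),

$$X-S=(\tilde q-q)(u-v)+(\tilde v-v)(p-\tilde q).$$

Step I gives $|X-S|\le\tilde\rho\tilde\pi/48\le(S+Y)/48$. The same bound holds for $|X^+-S^+|$, because $|u^+-v|\le\rho$ and $|p^+-\tilde q|\le\tilde\pi$. Therefore

$$X^+-0.8X\le-0.05S+\tfrac{1.8}{48}(S+Y)\le0.1Y.$$

Since $X^+=\ell^+-\frac12(uq+vp)$, this is (3). ∎

**Theorem 1.** *Under Assumptions 1 and 2, every output $\theta_i$ of Algorithm 1 is $\varepsilon$-optimal. The number of iterations is $O\big(m(1-\eta)^{-1}\varepsilon^{-2}\log(1/\varepsilon)\big)$.*

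*Proof.* The iteration count is $TN$. Index the $2m$ components by $\alpha$, and regard $u,p,v^k,q^k$ and $h(y)$ as vectors in $[0,1]^{2m}$. Define

$$\beta(p)=\min_{y\in\mathcal X}\langle p,h(y)\rangle,\qquad V=\sum_\alpha\ell_\alpha-\beta(p).$$

The function $\beta$ is concave. We show that $V$ contracts and bounds the error.

*Step I: Relations within an epoch.* Put $z_i^k=\sum_jw_{ij}x_j^k\in\mathcal X$ and $\bar x^k=\frac1m\sum_ix_i^k$. Since $\|r_j^k\|\le2$, we have

$$\sum_i\|x_i^{k+1}-z_i^k\|\le\lambda\sum_i\Big\|\sum_jb_{ij}^kr_j^k\Big\|\le2m\lambda.$$

The disagreement $e^k=(\sum_i\|x_i^k-\bar x^k\|^2)^{1/2}$ therefore satisfies $e^{k+1}\le\eta e^k+2m\lambda$. So $e^k\le\delta$ and $\|z_i^k-x_j^k\|\le2\delta$ at all times. For $y\in\mathcal X$, nonexpansiveness of $\Pi$ gives

$$\sum_i\|x_i^{k+1}-y\|^2\le\sum_i\|x_i^k-y\|^2-2\lambda\sum_j\langle r_j^k,x_j^k-y\rangle+8m\lambda\delta+4m^2\lambda^2.$$

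The subgradient inequality gives $\sum_j\langle r_j^k,x_j^k-y\rangle\ge\langle q^k,v^k-h(y)\rangle$. Summing over the epoch and minimizing over $y$, we obtain

$$\frac1N\sum_k\langle q^k,v^k\rangle\le\beta(\hat q)+\frac{2m}{\lambda N}+4m\delta+2m^2\lambda\le\beta(\hat q)+6m\delta.\tag{5}$$

Each $h_\alpha$ is convex and $1$-Lipschitz on $\mathcal X$. Hence $\hat v_\alpha\ge h_\alpha(\frac1m\sum_i\hat x_i)-\delta$. With $\bar\theta=\frac1m\sum_i\theta_i$, induction over the epochs gives

$$u_\alpha\ge h_\alpha(\bar\theta)-\delta,\qquad\|\theta_i-\bar\theta\|\le\delta.\tag{6}$$

Consequently, for every $p'\in[0,1]^{2m}$,

$$\min\{\langle p',u\rangle,\langle p',\hat v\rangle\}\ge\beta(p')-2m\delta.\tag{7}$$

*Step II: Contraction of $V$.* By Lemma 2(a), each pair $(v^k_\alpha,q^k_\alpha)$ meets the conditions of Lemma 3, with $\tilde q=s(\tilde v^k)$. For the slope, this uses $|q-\tilde q|\le(\pi+|q-\tilde q|)/100$.

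Average (3) over the epoch. By convexity and monotonicity of $\ell$, the average of the left side is at least the updated potential $\ell_\alpha^+$. Summing over $\alpha$ and using (5) and (7) yields

$$\sum_\alpha\ell_\alpha^+\le0.9\sum_\alpha\ell_\alpha+0.5\beta(\hat q)-0.4\beta(p)+7m\delta.$$

Concavity gives $\beta(p^+)\ge0.5\beta(p)+0.5\beta(\hat q)$, so $V^+\le0.9V+7m\delta$.

Initially $\beta(0)=0$ and $\ell_\alpha\le\frac12(\frac52+\frac12+1+\frac12)=\frac94$. At termination, therefore, $V\le5m(0.9)^T+70m\delta$.

*Step III: The error.* The Fenchel inequality gives

$$\ell_\alpha\ge\phi_\alpha(u_\alpha)+p_\alpha h_\alpha(\theta^*)-\phi_\alpha(h_\alpha(\theta^*)).$$

By (6), $\phi_\alpha(u_\alpha)\ge\phi_\alpha(h_\alpha(\theta_i))-2\delta$ for all $\alpha$ and $i$. Since $\langle p,h(\theta^*)\rangle\ge\beta(p)$, Lemma 1(a) gives

$$F(\theta_i)-F(\theta^*)\le\frac{12}m(V+4m\delta)\le60(0.9)^T+888\delta\le\varepsilon.\qquad∎$$

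### B. Privacy Analysis

Rounding each slope by a separate binary search would cost too many questions. We use the amortized list-splitting argument known from finger search [15].

**Theorem 2.** *Under Assumptions 1 and 2, every agent in Algorithm 1 discloses $O(\log(1/\varepsilon))$ bits. Each bit compares one gradient magnitude with a threshold.*

*Proof.* Agent $i$ sends $w_{ji}x_i^k-b_{ji}^k\lambda r_i^k$. Beyond the direction field, computing this message and the output requires only the comparisons $s(a)\ge b$ for $a\in\mathcal S(u,\sigma)$ and $b\in\mathcal S(p,\tau)$. By Lemma 1(c), each comparison costs one question.

Fix a component. Its initial grids have bounded size, so by Lemma 2(b) only $n=O(T)$ arguments $a$ and thresholds $b$ ever appear. Keep them in one list, with each type in increasing order and with $b$ before $a$ exactly when $s(a)\ge b$. This is consistent because $s$ is nondecreasing, and the list determines all required comparisons.

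The position of a new item among those of its own type is known. It remains to place it within one maximal run of items of the other type, possibly empty. Suppose that it splits this run into lengths $n_1\le n_2$, in either order. Doubling from both ends and then bisecting finds the position with $O(1+\log(1+n_1))$ questions.

Let $\Xi$ be the sum of $\log_2(1+\text{length})$ over all maximal runs. The insertion increases $\Xi$ by at least

$$\log_2\frac{(1+n_1)(1+n_2)}{1+n_1+n_2}\ge\log_2(1+n_1)-1.$$

Since $0\le\Xi\le n$, all insertions together use $O(n)$ questions. ∎

**Remark 1.** Running the algorithm successively with $\varepsilon=2^{-2^r}$, $r=0,1,\dots$, drives the error to zero. The total disclosure before accuracy $\varepsilon$ is reached remains $O(\log(1/\varepsilon))$.

**Remark 2.** The functions $h_l$ depend on the entire direction field, and we give no efficient way to compute them. The next algorithm does not need them.

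## IV. A Gradient Algorithm with Arbitrary Stepsizes in Almost All Iterations

We now use the model of Definition 2 and assume that every $f_i$ is $\mu$-strongly convex. An uncoordinated iteration supplies exactly a direction. For $d=1$, bisection on $F'$ needs $O(\log(1/\varepsilon))$ coordinated iterations, so assume $d\ge2$.

Replacing $\mu$ and $\varepsilon$ by their minimum, we take $\mu=\varepsilon$. In this section $\delta=\varepsilon/20$, and "polynomial" means bounded by a fixed power of $1/\varepsilon$.

The idea is to read magnitudes on a few level sets and transfer them to other points using directions. As in iterative refinement [16], a coarse model is enough to reduce the error by a constant factor. We describe the construction for one agent, with objective $f$ and minimizer $o$.

**Levels.** We have $\|o\|\le1/\mu$ and $\langle\nu(y),y-o\rangle\ge\mu\|y-o\|$. While $\|y-o\|\ge\zeta$, a step of length $\mu\zeta$ along $-\nu(y)$ lowers $\|y-o\|^2$ by at least $(\mu\zeta)^2$. Afterwards the iterates stay within $2\zeta$ of $o$. Polynomially many directions thus give a point $\hat o$ within $\mu\sqrt\delta/4$ of $o$.

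Fix a unit vector $a$ and an integer $M$. With $\omega=4/(\mu^2M)$, define for $0\le l\le M$

$$z_l=\hat o+(\sqrt\delta+l\omega)a,\qquad t_l=f(z_l),\qquad\chi_l=\langle\nabla f(z_l),a\rangle.$$

The levels $t_l$ are unknown, and one coordinated iteration reads one $\chi_l$. Smoothness and strong convexity give

$$\mu\delta/4\le t_0-f(o)\le\delta,\qquad t_M>\max_{\mathcal X}f,\qquad\mu\sqrt\delta/2\le\chi_0\le\dots\le\chi_M.$$

They also give a known polynomial bound $G\ge2$, independent of $M$, with two properties. The set $\{f\le t_M+1\}$ has diameter at most $G$. All $\chi_l$, and all gradient norms on $\{t_0\le f\le t_M+1\}$, lie in $[1/G,G]$.

Choose a polynomial $M$ so that $\omega\le\delta/(100G^5)$, and put $\gamma=G^3\omega$. The increments $\Delta_l=t_l-t_{l-1}$ satisfy

$$\omega/G\le\Delta_l\le\omega\chi_l\le(1+G\omega)\Delta_l.\tag{8}$$

**Support functions.** For a unit vector $n$, let

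$$E_n(t)=\max\{\langle n,z\rangle:f(z)\le t\}.$$

For $t>f(o)$, a maximizer $z$ has $\nu(z)=n$. Convexity then gives $E_n(t')\le E_n(t)+(t'-t)/\|\nabla f(z)\|$. So $E_n$ is concave, with slopes in $[1/G,G]$ on $[t_0,t_M+1]$. Also $E_{\nu(y)}(f(y))=\langle\nu(y),y\rangle$ for $y\ne o$. Write

$$D_l^n=E_n(t_l)-E_n(t_{l-1})\in[\omega/G^2,G^2\omega].$$

Recovering $E_n$ from directions is analogous to recovering expenditure functions from demand [17]. Appendix B proves the quantitative statement we need.

**Lemma 4.** *For any unit $n$, any $l$ and any $\zeta\in(0,1)$, the value $E_n(t_l)$ can be found within $\zeta$ using a number of uncoordinated iterations polynomial in $1/(\varepsilon\zeta)$.*

We use it with $\zeta=\omega^2/(100GM)$. For $y\in\mathcal X$, let $l(y)$ be an index whose estimate of $E_{\nu(y)}(t_l)$ is nearest to $\langle\nu(y),y\rangle$, and let $l(o)=0$. The bounds on $D_l^n$ and on the slopes imply

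$$l(y)=0\ \text{ if }f(y)<t_0,\qquad|t_{l(y)}-f(y)|\le\gamma\ \text{ otherwise}.\tag{9}$$

**Anchors.** At the start, the agent finds $\lfloor\log_2\chi_l\rfloor$ for all $l$, using one bisection for each possible value. This takes $O(\log G\log M)$ coordinated iterations. By (8), it yields known numbers $\tilde t_l$ with

$$\tfrac23\le\Delta_l/(\tilde t_l-\tilde t_{l-1})\le2.$$

Given a center $x\in\mathcal X$, put $c=l(x)$. Group the indices $l\ne c$ by their side of $c$ and by $\lfloor\log_{7/6}|\tilde t_l-\tilde t_c|\rfloor$. The index $c$ forms its own group. The *anchor* $j(l)$ is the smallest index in the group of $l$. There are $O(\log(MG))$ anchors, and

$$0\le t_l-t_{j(l)}\le\tfrac12|t_l-t_c|.\tag{10}$$

**Surrogate gradients.** For $y\in\mathcal X$, put $y'=(x+y)/2$, $n=\nu(y)$ and $n'=\nu(y')$. A zero direction is replaced by any unit vector. Define

$$H_1=1,\qquad\frac{H_{r+1}}{H_r}=\max\Big\{\frac{D^n_{r+1}}{D^n_r},\frac{D^{n'}_{r+1}}{D^{n'}_r}\Big\}.$$

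With $l=l(y)$ and $j=j(l)$, set

$$g(y)=\frac{\Delta_j}{H_j}\,\frac{H_l}{D_l^n}\,n\quad\text{if }j\ge1,\qquad g(y)=0\quad\text{if }j=0.\tag{11}$$

The agent computes an estimate $\hat g(y)$ by replacing $\Delta_j$ with $\omega\chi_j$ and the support functions with their estimates.

---

**Algorithm 2: Gradient method with few coordinated iterations**

1) Each agent finds its numbers $\tilde t_l$. Set $x=0$.

2) Repeat $\lceil4\ln(1/\varepsilon)\rceil$ times:

   a) Each agent reads $\chi_j$ at its anchors for the center $x$, using coordinated iterations.

   b) From $y^0=0$, take $N=\lceil4G^2/\delta^2\rceil$ steps, using only uncoordinated iterations:
   $$y^{k+1}=\Pi\Big(y^k-\frac\delta{4G^2}\cdot\frac1m\sum_i\hat g_i(y^k)\Big).$$

   c) Replace $x$ by $\frac1N\sum_{k<N}(x+y^k)/2$.

3) Output $x$.

---

### A. Convergence Analysis

The surrogate need not be close to the gradient. It is enough that it satisfies the following inequality.

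**Proposition 1.** *For $x,y,\theta\in\mathcal X$, we have $\|\hat g(y)\|\le2G$ and*

$$\Big\langle\hat g(y),\,y-\frac{x+\theta}2\Big\rangle\ge2f\Big(\frac{x+y}2\Big)-\frac32f(x)-\frac12f(\theta)-4\delta.\tag{12}$$

*Proof.* *Step I: A common coordinate.* Choose numbers $u_r$ with $u_r-u_{r-1}=H_r$ and $u_c=0$. Let $\phi,e,e'$ be the piecewise linear functions on $[u_0,u_M]$ whose values at $u_r$ are $t_r-t_c$, $E_n(t_r)$ and $E_{n'}(t_r)$. All three are strictly increasing.

By the definition of $H$, the functions $e$ and $e'$ are concave. Concavity of $E_n$ and $E_{n'}$ gives $H_{r+1}/H_r\le\Delta_{r+1}/\Delta_r$, so $\phi$ is convex.

Put $u=u_l$, $w=u_j$ and $u^*=u_{l(\theta)}$. Let $p=\Delta_j/H_j$, or $p=0$ if $j=0$. Then $p\ge0$ is a subgradient of $\phi$ at $w$. If $j\ge1$, then $j\le l$ gives $\|g(y)\|\le\Delta_l/D_l^n\le G$.

Formula (11) involves at most $2M$ factors $D_r$ or $1/D_r$. Each $D_r$ is known with relative error at most $G\omega/(50M)$, and taking maxima preserves such bounds. Together with (8), this gives

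$$\|\hat g(y)-g(y)\|\le2G^2\omega\le\delta/2.\tag{13}$$

*Step II: A scalar inequality.* We claim that

$$p(u-w/2)+\phi(w)/2\ge2\phi(u/2).\tag{14}$$

If $l=c$, both sides vanish. Otherwise $w\le u$, the two numbers have the same sign, and (10) reads $\phi(u)-\phi(w)\le|\phi(u)|/2$.

The point $u/2$ lies between $0$ and $w$. This is clear for $u<0$. For $u>0$, it follows from $\phi(w)\ge\phi(u)/2\ge\phi(u/2)$.

If $u/w\ge1/2$, then $pw\ge\phi(w)$ shows that the left side of (14) is at least $(u/w)\phi(w)\ge2\phi(u/2)$. If $u/w<1/2$, then $w<2u<0$. The left side is then at least

$$\phi(w)/2\ge\tfrac34\phi(u)\ge\phi(u)\ge2\phi(u/2).$$

This proves (14). Adding $p(w-u^*)/2\ge(\phi(w)-\phi(u^*))/2$ gives

$$p(u-u^*/2)\ge2\phi(u/2)-\phi(u^*)/2.\tag{15}$$

*Step III: Return to $\mathbb R^d$.* By (9), every $z\in\mathcal X$ satisfies $\langle n,z\rangle\le e(u_{l(z)})+G\gamma$, and likewise for $n'$ and $e'$. If $l\ge1$, then also $\langle n,y\rangle\ge e(u)-G\gamma$, and $D_l^n/H_l$ is a supergradient of $e$ at $u$. Hence

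$$\Big\langle g(y),\,y-\frac{x+\theta}2\Big\rangle\ge p(u-u^*/2)-2G^2\gamma.\tag{16}$$

This also holds for $l=0$, where $g(y)=0$ and $p=0$.

Let $r$ be the first index with $u_r\ge u/2$. If $f(y')>t_0$, concavity of $e'$ gives

$$E_{n'}(f(y'))=\langle n',y'\rangle\le e'(u/2)+G\gamma\le E_{n'}(t_r)+G\gamma.$$

Thus $f(y')\le t_r+G^2\gamma$, which is also true if $f(y')\le t_0$. All increments $\Delta_r$ are at most $\gamma$, so

$$f(y')\le t_c+\phi(u/2)+2G^2\gamma.\tag{17}$$

Finally, (9) gives $t_{l(z)}\le f(z)+\delta+\gamma$ for $z=x,\theta$. Combining this with (15)–(17) proves (12) for $g$, with error at most $2\delta+8G^2\gamma\le3\delta$. By (13), passing to $\hat g$ adds at most $\delta$. ∎

**Theorem 3.** *Let Assumption 2 hold, and let every $f_i$ be $\mu$-strongly convex for a known $\mu>0$. In the model of Definition 2, a deterministic algorithm finds an $\varepsilon$-optimal point in $(1/(\mu\varepsilon))^{O(1)}$ iterations, of which $O(\log^2(1/(\mu\varepsilon)))$ are coordinated. Both bounds are independent of $m$ and $d$.*

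*Proof.* After the reductions at the start of this section, use Algorithm 2. Write $\hat g^k=\frac1m\sum_i\hat g_i(y^k)$ and $\lambda=\delta/(4G^2)$. For $z\in\mathcal X$, telescoping $\|y^{k+1}-z\|^2$ gives

$$\frac1N\sum_{k<N}\langle\hat g^k,y^k-z\rangle\le\frac1{2\lambda N}+2\lambda G^2\le\delta.$$

Take $z=(x+\theta^*)/2$, and average (12) over agents and steps. By convexity, the new center satisfies

$$F(x^+)-F(\theta^*)\le\tfrac34\big(F(x)-F(\theta^*)\big)+\tfrac52\delta.$$

The initial error is at most $1/2$, so the final error is at most $\varepsilon/2+10\delta=\varepsilon$.

Step 1 uses $O(\log^2(1/\varepsilon))$ coordinated iterations, and each execution of step 2a uses $O(\log(1/\varepsilon))$. Each index $l(y)$ and each surrogate requires $O(M)$ applications of Lemma 4. Agents run these subroutines in parallel, padded to a common length, so the total is polynomial. ∎

**Remark 3.** Theorem 3 places no bound, summability condition or distributional assumption on the uncoordinated stepsizes. It counts gradient evaluations. The communication needed for the exact averages in step 2b is additional.

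## V. A Lower Bound for Both Models

We adapt the classical nested-interval argument so that directions carry no information about the instance.

**Theorem 4.** *Let $\varepsilon<1/2400$, and let $J$ be the largest integer with $25^{-J}>96\varepsilon$. Consider a randomized algorithm that returns an $\varepsilon$-optimal point with probability at least $1/2$ on every instance of Assumption 2 with $m=2$, $d=1$ and $\varepsilon$-strongly convex objectives.*

*(a) If agent 1 discloses at most $K$ bits, then $K\ge J-1$.*

*(b) If the algorithm works in the model of Definition 2 with at most $K$ coordinated iterations, then $K\ge J/4-1$.*

*Proof.* Let $I_0=[0,1]$. For $1\le j\le J$, let $I_j$ be the second or the fourth fifth of $I_{j-1}$, according to independent fair coins. Let $\psi'$ equal $-5^{-j}/8$ at the left end of $I_j$ and $5^{-j}/8$ at its right end. Interpolate linearly, and keep $\psi'$ constant on each side of $I_0$. Then $\psi'$ is nondecreasing and $\frac12$-Lipschitz. Set

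$$f_1(x)=\psi(x)+\frac x2+\frac{\varepsilon x^2}2,\qquad f_2(x)=-\frac x2+\frac{\varepsilon x^2}2.$$

These objectives satisfy the hypotheses. The derivative $f_1'$ equals $3/8+\varepsilon x$ for $x\le0$ and is positive for $x\ge0$. So $f_2$ and the direction field of $f_1$ do not depend on the coins.

An $\varepsilon$-optimal point has $\psi(x)\le\min\psi+3\varepsilon$. Outside $I_J$, we have $\psi(x)-\min\psi\ge25^{-J}/32>3\varepsilon$. A successful output therefore lies in $I_J$. We fix the algorithm's random seed and bound its success probability over the coins.

(a) There are at most $2^K$ possible outputs, and $I_J$ is uniform among $2^J$ disjoint intervals. The success probability is at most $2^{K-J}$.

(b) Let the adversary normalize every uncoordinated gradient. After a coordinated query of $f_1$ at $x$, reveal the intervals up to the first one that excludes $x$, or all of them if $x\in I_J$. This determines $f_1'(x)$.

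Each newly revealed interval contains $x$ with conditional probability at most $1/2$. A query thus reveals at most two new intervals in expectation. Treat the output as one more query. Success requires all $J$ intervals to be revealed, which by Markov's inequality has probability at most $2(K+1)/J$. ∎

## VI. Conclusions

For normalized smooth convex problems with freely available directions and unrestricted local computation, the least worst-case disclosure is $\Theta(\log(1/\varepsilon))$ bits per agent. The private stepsizes of [1] attain this order once projection and averaging are added. Under strong convexity and exact averaging, stepsizes need to agree in only polylogarithmically many of polynomially many iterations.

Two questions about the second model remain open. One is to close the gap between $\log(1/\varepsilon)$ and $\log^2(1/\varepsilon)$ when $\mu=\varepsilon$. The other is whether Theorem 3 has an analogue without strong convexity.

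## Appendix A

We prove Lemma 1 using two known facts.

- *Debreu's theorem* [14], with signs reversed. Suppose that an ordering of $\mathbb R^d$ is represented by a continuous convex function. Then it has a continuous convex representation $h$ such that every other one is a convex increasing function of $h$.
- The boundary of a proper closed convex set with nonempty interior is connected, unless the set is a slab between two parallel hyperplanes [18].

The lemma is trivial for constant $f$. Otherwise there are two cases.

*Case 1: the nonzero directions are exactly $a$ and $-a$, for some unit vector $a$.* Then $f$ depends only on $\langle a,x\rangle$. Its minimizers form a set $\{c_-\le\langle a,x\rangle\le c_+\}$, which the direction field determines. Put

$$h_1=\max(\langle a,x\rangle-c_+,0),\qquad h_2=\max(c_--\langle a,x\rangle,0).$$

Then $f$ is a convex increasing function of $h_1$ plus a convex increasing function of $h_2$. Where $h_l>0$, its gradient is $\nu$ and the other term is locally constant. Elsewhere its least-norm subgradient is $0$.

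*Case 2: all other fields.* No sublevel set is a slab, since that would force Case 1. So each set $\{f=t\}$ with $t>\inf f$ is a connected $C^1$ hypersurface. Any smooth convex function with the same direction field is constant on these hypersurfaces, increases strictly across them, and has the same minimizers. The field therefore determines the ordering induced by $f$.

Let $h_1$ be Debreu's representation of this ordering, and let $h_2=0$. If $\nabla f(x)\ne0$, the subgradients of $h_1$ at $x$ lie in the normal cone of the common sublevel set, which is the ray through $\nabla f(x)$. If $\nabla f(x)=0$, then $x$ minimizes $h_1$.

*Normalization.* If $h_l$ is constant on $2\mathcal X$, replace the component by $h_l=0$ and $\phi_l=0$. Otherwise rescale $h_l$ by an increasing affine map so that its range on $2\mathcal X$ is $[0,1]$. Its subgradients on $\mathcal X$ then have norm at most $1$, which completes (b). Write the corresponding term of $f$ as $12\phi_l\circ h_l$ plus a constant, with $\phi_l(0)=0$.

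Let $y_0$ and $y_1$ minimize and maximize $h_l$ on $2\mathcal X$. Put $y_r=y_0+r(y_1-y_0)$ and $\kappa(r)=h_l(y_r)$. This function is convex and nondecreasing on $[0,1]$, and runs from $0$ to $1$. Where $\kappa(r)>0$, its left derivative $\kappa'_-(r)$ is positive, and

$$12\,s_l(\kappa(r))\,\kappa'_-(r)=\|\nabla f(y_r)\|\,\langle\nu(y_r),y_1-y_0\rangle.$$

This proves (c). At $r=1$, we have $\kappa'_-(1)\ge1$, and the right side is at most $3\cdot4$. Hence $s_l(1)\le1$, so $\phi_l$ is $1$-Lipschitz. ∎

## Appendix B

We prove Lemma 4. Start from $y^0=z_l$ and write $n^r=\nu(y^r)$. Stop and return $\langle n,y^r\rangle$ if $\|n-n^r\|\le\zeta/(2G)$. Otherwise set $y^{r+1}=y^r+sw^r$, where the unit vector $w^r\perp n^r$ maximizes $\langle n,w^r\rangle$. Then

$$\langle n,w^r\rangle=\sqrt{1-\langle n,n^r\rangle^2}\ge\tfrac12\min(\|n-n^r\|,\|n+n^r\|).$$

Each step raises $f$ by between $\mu s^2/2$ and $s^2/2$. For $s<1$, the first $s^{-3/2}$ steps therefore stay in $\{t_l\le f\le t_l+\sqrt s\}$.

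*Step I: Accuracy.* If $f(z)\le f(y^r)$, then $\langle n^r,z-y^r\rangle\le0$. Hence

$$0\le E_n(f(y^r))-\langle n,y^r\rangle\le G\|n-n^r\|.$$

A value returned within $s^{-3/2}$ steps is thus within $\zeta/2+G\sqrt s$ of $E_n(t_l)$.

*Step II: Termination.* Put $A_r=\langle n,y^r\rangle+E_{-n}(f(y^r))\in[0,G]$. The argument of Step I, applied to $-n$, gives $A_r\le G\|n+n^r\|$. Until the walk stops,

$$A_{r+1}\ge A_r+s\langle n,w^r\rangle+\frac{\mu s^2}{2G}\ge\Big(1+\frac{s\zeta}{4G^2}\Big)A_r+\frac{\mu s^2}{2G}.$$

Since $A_r\le G$, this can hold for only $O\big(G^2(s\zeta)^{-1}\log(G/(\mu s))\big)$ steps. Take $s$ to be a sufficiently large fixed power of $\mu\zeta/G$. Then this count is below $s^{-3/2}$, and $G\sqrt s\le\zeta/2$. ∎
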